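\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\artanh}{\operatorname{artanh}}

\title{Almost sure convergence rates for coordinate descent\\ in polyhedral sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the almost sure asymptotic rate of random coordinate descent, in the worst case over nearby starting points. The cost is smooth and convex, the feasible set is a product of polyhedra, and the solution is strictly complementary with positive definite reduced Hessian. With $n$ uniformly sampled blocks, step size $\omega\le1$ and smallest scaled curvature $\mu$, known estimates show that the error decays with exponent at least $\omega\mu/(n(1+\mu))$. We prove that the exponent is at most $(1+\varepsilon)\omega\mu/n$ outside a set of step sizes of measure at most $17e^{-\varepsilon/(8\mu)}$, in every dimension. A similar bound holds for exact coordinate minimization of quadratics, outside a small set of regularization parameters. Exceptions are unavoidable: on some arbitrarily ill-conditioned quadratics in five variables, the method terminates almost surely. We also bound the speed of every order of the coordinates chosen independently of the step size and of the iterates. For orders that visit the blocks equally often, the exponent of the linearized iteration is at most $2/(2-\omega)$ times $\omega\mu/n$, in a weighted average over $\omega\in(0,2)$. This factor is sharp.
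\end{abstract}

\section{Introduction}

Near a strictly complementary solution in a polyhedral set, coordinate descent reduces to a product of matrices. Bilenne~\cite{bilenne} used this reduction to derive asymptotic rates for cyclic, synchronous and random implementations. The first two rates describe trajectories. The third, like most of the theory of random coordinate descent, describes an expected error. The rate of an individual run is a different quantity, the top Lyapunov exponent of the random product.

Expectations control this exponent from one side only. An upper bound on the expected error~\cite{nesterov,luxiao} shows that almost every run is at least as fast. A lower bound~\cite{gower}, or even an exact formula~\cite{agaskar}, does not prevent almost every run from being much faster, because the expectation may be carried by exponentially rare runs. The almost sure rate was estimated by a replica heuristic in~\cite{agaskar}, for the Kaczmarz method. It was represented by a Markov chain in~\cite{glasmachers}, where the problem of the best sampling probabilities is discussed. Lyapunov exponents cannot be computed in general~\cite{tsitsiklis}, and optimizing them over the probabilities is hard already for matrices of rank one~\cite{altschuler}. We know of no earlier bound from the other side that has the right order of magnitude for general Hessians.

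We prove such a bound, with constants independent of the dimension. On ill-conditioned problems with uniform sampling, the almost sure exponent agrees to first order with that of the expected iterate, outside a set of step sizes that is exponentially small in the condition number (Theorem~\ref{th:random}). For exact coordinate minimization of quadratics, the exceptional set lies in a regularization parameter instead (Theorem~\ref{th:exact}). These sets cannot be dispensed with (Proposition~\ref{pr:finite}). The same method limits the speed of every prescribed order of the coordinates, on average over the step size (Theorem~\ref{th:order}). The limit is the rate that Young~\cite{young} found for consistently ordered matrices, taken to first order in the smallest eigenvalue.

The idea of bounding a Lyapunov exponent through its subharmonicity in a complex parameter is due to Herman~\cite{herman}. Related bounds, with averages over complex powers of the matrices, appear in~\cite{sutter,lemm}. Here we extend the mean square estimate of~\cite{nesterov,luxiao} to a disc of complex step sizes. Its slack is then a nonnegative superharmonic function whose derivative at step size zero is known and small. This forces the slack to be small at most real step sizes.

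\emph{Outline ---} Section~\ref{se:algorithm} states the algorithm and reduces its rate to that of a matrix product. Section~\ref{se:rates} treats random implementations, exact minimization, arbitrary orders and the choice of the probabilities. Two auxiliary results are proved in the Appendix.

\emph{Notation ---} We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $x^*$ for the conjugate transpose, and $\|x\|_W^2=x^*Wx$. The symbol $\preceq$ is the semidefinite order, and $\lambda_{\min}$ is the smallest eigenvalue. The measure of a set of real numbers is its Lebesgue measure. For $r>0$ we set
\[
\mathcal D_r=\{z\in\mathbb C:|z-r|\le r\}=\{z\in\mathbb C:|z|^2\le 2r\re z\}.
\]

\section{The coordinate gradient projection algorithm}\label{se:algorithm}

\subsection{Formulation}

\begin{problem}\label{pb}
Minimize $f$ over $X=X_1\times\dots\times X_n$, where the $X_i$ are nonempty polyhedra and $f$ is convex and continuously differentiable. There are matrices $L_i\succ0$ such that
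\[
f(x')\le f(x)+\nabla_if(x)^\top(x'_i-x_i)+\tfrac12\|x'_i-x_i\|_{L_i}^2
\]
whenever $x$ and $x'$ differ only in block $i$.
\end{problem}

\begin{algorithm}\label{al}
Fix symmetric scaling matrices $0\prec T_i\preceq L_i^{-1}$, a step size $\omega\in(0,2)$ and a point $x^0\in X$. At step $k\ge1$, with $x=x^{k-1}$ and $i=i_k$, obtain $x^k$ by replacing $x_i$ with
\begin{equation}\label{eq:step}
\arg\min_{z\in X_i}\ \nabla_if(x)^\top(z-x_i)+\frac1{2\omega}\|z-x_i\|^2_{T_i^{-1}}.
\end{equation}
\end{algorithm}

The displacement $d$ in~\eqref{eq:step} satisfies $\nabla_if(x)^\top d\le-\omega^{-1}\|d\|^2_{T_i^{-1}}$. Hence no step increases $f$.

We call the sequence $(i_k)$ the \emph{order}. It may be deterministic or random, but it is chosen independently of $\omega$ and of the iterates. A \emph{sweep order} is a concatenation of independent, identically distributed words of a fixed length, in which every index occurs with positive probability. Examples are the cyclic order, the order reshuffled at every pass, and the \emph{random order}, whose indices are drawn independently with positive probabilities $\pi=(\pi_1,\dots,\pi_n)$.

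\subsection{Descent in the reduced space}

The following assumption is made throughout.

\begin{assumption}\label{as}
Problem~\ref{pb} has a unique solution $x^\star$, and $-\nabla f(x^\star)$ lies in the relative interior of the normal cone of $X$ at $x^\star$ (strict complementarity). The Hessian of $f$ exists and is Lipschitz continuous near $x^\star$. The face $F$ of $X$ that contains $x^\star$ in its relative interior has positive dimension, and $\nabla^2f(x^\star)$ is positive definite on the subspace parallel to $F$.
\end{assumption}

As in~\cite{bilenne}, let the columns of $E=\diag(E_1,\dots,E_n)$ be an orthonormal basis of that subspace, the \emph{reduced space}. Let $J_i$ be the orthogonal projector onto block $i$ of the reduced coordinates, and define
\[
H=E^\top\nabla^2f(x^\star)E,\qquad
\tilde T=\diag\big((E_i^\top T_i^{-1}E_i)^{-1}\big),\qquad
Q_i=H^{1/2}J_i\tilde TH^{1/2}.
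\]
The nonzero eigenvalues of the symmetric matrix $Q_i$ are those of $\tilde T_iH_{ii}$. Since $\nabla^2_{ii}f(x^\star)\preceq L_i\preceq T_i^{-1}$, we have
\begin{equation}\label{eq:Q}
0\preceq Q_i\preceq I,\qquad \textstyle\sum_iQ_i\succ0.
\end{equation}
In the coordinates $x=x^\star+EH^{-1/2}y$ on $F$, the first $k$ steps have the linearization
\[
A_k(\omega)=(I-\omega Q_{i_k})\cdots(I-\omega Q_{i_1}).
\]
The \emph{exponent} of the order is
\begin{equation}\label{eq:Gamma}
\Gamma(\omega)=\liminf_{k\to\infty}\ -\frac1k\,\E\log\|A_k(\omega)\|\ \in[0,\infty].
\end{equation}
A larger exponent means faster convergence. For sweep orders, the exponent is the almost sure rate of the algorithm itself.

\begin{proposition}[Rate of a run]\label{pr:run}
Fix a sweep order and $\omega\in(0,2)$. Let $U=\{x\in X:f(x)\le f(x^\star)+\eta\}$ with $\eta>0$ small enough, and let $e_k=\sup_{x^0\in U}\|x^k-x^\star\|$. Almost surely,
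\[
\lim_{k\to\infty}-\frac1k\log e_k=\lim_{k\to\infty}-\frac1k\log\|A_k(\omega)\|=\Gamma(\omega)>0.
\]
\end{proposition}

The proof, a standard linearization argument, is in the Appendix. It also shows that, when $f$ is quadratic, $y^k=A_k(\omega)y^0$ for every order and every start in $F$ close to $x^\star$. In that case the starts whose root convergence factor is better than the worst one lie in a proper subspace, which depends on the realized order.

\section{Almost sure convergence rates}\label{se:rates}

For a probability vector $\pi$, set
\[
M(\pi)=\sum_i\pi_iQ_i,\qquad\lambda(\pi)=\lambda_{\min}(M(\pi)).
\]
The random order has $\E A_k=(I-\omega M(\pi))^k$, so the expected iterate suggests the exponent $\omega\lambda(\pi)$. For uniform $\pi$ we have $\lambda(\pi)=\mu/n$, where $\mu=\lambda_{\min}(\tilde TH)$ is the smallest scaled curvature. We refer to $1/\mu$ as the condition number.

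\emph{Terminology ---} For $b>0$, let $\nu_b$ be the probability measure on $(0,\infty)$ with density $2b/(\pi(b^2+s^2))$. A Borel function $S:(0,2r)\to[0,\infty]$ is a \emph{profile} on $(0,2r)$ if, for every $b>0$,
\begin{equation}\label{eq:profile}
\int S\Big(\frac{2rs}{1+s}\Big)\,\nu_b(ds)\le1,\qquad
\int \exp S\Big(\frac{2rs}{1+s}\Big)\,\nu_b(ds)\le8.
\end{equation}
Thus a profile is at most $1$ on average and is rarely large. Indeed, $z=2rs/(1+s)$ satisfies $dz\le2r\,ds/(1+s^2)$, so~\eqref{eq:profile} with $b=1$ gives
\begin{equation}\label{eq:tail}
\operatorname{meas}\{z\in(0,2r):S(z)>t\}\le26\,r\,e^{-t},\qquad t>0.
\end{equation}
Convex combinations of profiles are profiles. By Fatou's lemma, so are lower limits of sequences of profiles.

All our upper bounds on exponents come from the next lemma, proved in the Appendix.

\begin{lemma}[Real values from a boundary derivative]\label{le}
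Let $\varphi_1,\dots,\varphi_N$ be real polynomials with $\varphi_j(0)=1$, let $w_j>0$ and $a\in\R$, and suppose that
\[
u(z)=-\sum_jw_j\log|\varphi_j(z)|-a\re z
\]
is nonnegative on $\mathcal D_r$. Then $D=-\sum_jw_j\varphi_j'(0)-a$ is nonnegative, and there is a profile $S$ on $(0,2r)$ such that
\[
u(z)\le D\,\frac{2rz}{2r-z}\,S(z),\qquad 0<z<2r.
\]
\end{lemma}

Neither the number of the polynomials nor their degrees enter the bound.

\subsection{Random implementations}

The lower bound~\eqref{eq:lower} below is the local form of the estimate in~\cite{nesterov,luxiao}; see~\cite[Lemma~1]{bilenne} for general probabilities. The new statement is the upper bound.

\begin{theorem}[Almost sure rate of the random order]\label{th:random}
Consider the random order with probabilities $\pi$, and let $\lambda=\lambda(\pi)$ and $\delta=\lambda/\min_i\pi_i$. For all $\omega\in(0,2)$,
\begin{equation}\label{eq:lower}
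\Gamma(\omega)\ge\frac{\omega\lambda}{1+\delta\omega/(2-\omega)}.
\end{equation}
For every $\theta\in(0,1)$ there is a profile $S$ on $(0,2\theta)$ such that
\begin{equation}\label{eq:upper}
\Gamma(\omega)\le\omega\lambda\left[1+\frac{2\theta^2\,\delta}{(1-\theta)(2\theta-\omega)}\,S(\omega)\right],\qquad0<\omega<2\theta.
\end{equation}
In particular, for every $\varepsilon>0$,
\begin{equation}\label{eq:both}
\frac1{1+\delta}\le\frac{\Gamma(\omega)}{\omega\lambda}\le1+\varepsilon
\end{equation}
for all $\omega\in(0,1]$ outside a set of measure at most $17e^{-\varepsilon/(8\delta)}$. For uniform sampling, $\delta=\mu$.
\end{theorem}

\begin{proof}
Write $M=M(\pi)$ and $\beta=1/\min_i\pi_i$. From $\pi_iQ_i\preceq M$ we get $Q_i^{1/2}M^{-1}Q_i^{1/2}\preceq I/\pi_i$. Therefore
\[
\sum_i\pi_iQ_iM^{-1}Q_i\preceq\sum_iQ_i\preceq\beta M.
\]
Let $\omega$ be complex, and let $G=I-\omega Q_i$ with $i$ drawn from $\pi$. Using also $Q_i^2\preceq Q_i$, we find
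\begin{align*}
\E[G^*M^{-1}G]&\preceq M^{-1}-2(\re\omega)I+\beta|\omega|^2M,\\
\E[G^*G]&\preceq I-(2\re\omega-|\omega|^2)M.
\end{align*}
Set
\[
c=\frac{\theta\beta}{1-\theta},\qquad W=M^{-1}+cI,\qquad\lambda'=\frac{\lambda}{1+c\lambda}.
\]
The largest eigenvalue of $W$ is $1/\lambda'$. For $\omega\in\mathcal D_\theta$ we have $(\beta+c)|\omega|^2\le2\theta(\beta+c)\re\omega=2c\re\omega$. Consequently,
\begin{equation}\label{eq:ms}
\E[G^*WG]\preceq W-2(\re\omega)I\preceq e^{-2\lambda'\re\omega}\,W,\qquad\omega\in\mathcal D_\theta.
\end{equation}
By independence, $\E\|A_k(\omega)\|^2=O(e^{-2k\lambda'\re\omega})$. Jensen's inequality gives $\Gamma(\omega)\ge\lambda'\omega$ for real $\omega\in(0,2\theta]$. The choice $\theta=\omega/2$ yields~\eqref{eq:lower}.

For the upper bound, let $v$ be a real unit vector with $Mv=\lambda v$, and consider the random polynomial
\[
\varphi(\omega)=v^\top A_k(\omega)v.
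\]
It has finitely many realizations, $\varphi(0)=1$, and $\E\varphi'(0)=-k\lambda$. Since $Wv=v/\lambda'$, we have $|v^\top y|^2\le\lambda'\|y\|_W^2$ for every complex $y$, with equality at $y=v$. Hence~\eqref{eq:ms} gives
\[
\E|\varphi(\omega)|^2\le e^{-2k\lambda'\re\omega},\qquad\omega\in\mathcal D_\theta,
\]
with no constant in front. By Jensen's inequality, the function
\[
u_k(\omega)=-\E\log|\varphi(\omega)|-k\lambda'\re\omega
\]
is nonnegative on $\mathcal D_\theta$. Lemma~\ref{le} applies with $r=\theta$ and $D=k(\lambda-\lambda')$. As $\|A_k\|\ge|\varphi|$, it provides a profile $S_k$ such that
\[
-\frac1k\E\log\|A_k(\omega)\|\le\lambda'\omega+(\lambda-\lambda')\frac{2\theta\omega}{2\theta-\omega}S_k(\omega).
\]
Now $\lambda'\le\lambda$ and $\lambda-\lambda'\le c\lambda^2=\lambda\theta\delta/(1-\theta)$. This proves~\eqref{eq:upper} with $S=\liminf_kS_k$.

For $\theta=2/3$ and $\omega\le1$, inequality~\eqref{eq:upper} implies
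\begin{equation}\label{eq:eight}
\Gamma(\omega)\le\omega\lambda\,[1+8\delta S(\omega)].
\end{equation}
Together with~\eqref{eq:tail} and~\eqref{eq:lower}, this gives~\eqref{eq:both}.
\end{proof}

\begin{remark}[Perturbed step sizes]
Suppose that $\omega$ is drawn once, uniformly from any subinterval of $(0,1]$ of length $h$. By~\eqref{eq:both}, with probability at least $1-\alpha$,
\[
\Gamma(\omega)\le\omega\lambda\left[1+8\delta\log\frac{17}{\alpha h}\right].
\]
A perturbation whose size is any fixed power of $\delta$ therefore gives $\Gamma(\omega)/(\omega\lambda)\to1$ in probability as $\delta\to0$, uniformly over all problems and dimensions.
\end{remark}

\subsection{Exact coordinate minimization}

If $f$ is quadratic, $T_i=(\nabla^2_{ii}f)^{-1}$ and $\omega=1$, each step minimizes $f$ exactly over one block. The upper bound of Theorem~\ref{th:random} does not settle this single step size. We therefore vary the problem instead.

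A block diagonal change of variables turns the diagonal blocks of $H$ into identity matrices and $\tilde T$ into $I$, without changing the exponent. Any such $H\ne I$ has the form
\begin{equation}\label{eq:Hmu}
H_\mu=(1-\mu)H_0+\mu I,\qquad0<\mu<1,
\end{equation}
where $H_0$ is singular and positive semidefinite with identity diagonal blocks, and $\mu=\lambda_{\min}(H_\mu)$. Up to a scalar factor, $H_\mu$ is the regularized matrix $H_0+\frac{\mu}{1-\mu}I$.

\begin{theorem}[Almost sure rate of exact minimization]\label{th:exact}
Fix any $H_0$ as above. Let $\Gamma_\mu$ be the exponent of exact minimization for $H_\mu$, with uniform sampling of the $n$ blocks. For $0<r\le1/3$ and $\varepsilon>0$,
\[
1-\tfrac32\mu\le\frac{n\Gamma_\mu}{\mu}\le1+\varepsilon.
\]
The first inequality holds for all $\mu\in(0,r]$. The second holds outside a subset of $(0,r]$ of measure at most $26\,r\,e^{-\varepsilon/(6r)}$.
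\end{theorem}

\begin{proof}
For $\mu\in(0,1)$ the matrices $I-Q_i$ are simultaneously similar to $G_i(\mu)=I-J_iH_\mu$. We work with the latter, which are defined for complex $\mu$. Let $B_k(\mu)=G_{i_k}(\mu)\cdots G_{i_1}(\mu)$ and $W=I+2H_0$.

Take $\mu\in\mathcal D_r$ and a complex vector $x$. Put
\[
p=\re\mu,\qquad q=|\mu|^2,\qquad g=H_0x,\qquad d=\mu x+(1-\mu)g.
\]
Then $G_ix=x-J_id$ and $J_iWJ_i=3J_i$. Thus
\begin{align*}
n\big(\E\|G_ix\|_W^2-\|x\|_W^2\big)
&=-2\re\big[(x+2g)^*d\big]+3\|d\|^2\\
&=(3q-2p)\|x\|^2+(4p-6q-2)\,x^*H_0x+(3q-2p-1)\|g\|^2.
\end{align*}
The last coefficient is negative, because $3q\le6rp\le2p$. The middle one is at most $2(3q-2p)$, because $8p-12q\le8p-12p^2\le4/3$. Therefore
\begin{equation}\label{eq:ms2}
\E\|G_ix\|_W^2\le e^{-(2p-3q)/n}\|x\|_W^2\le e^{-2(1-3r)p/n}\|x\|_W^2.
\end{equation}
For real $\mu$, the first of these bounds and Jensen's inequality give $n\Gamma_\mu\ge\mu-\frac32\mu^2$.

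Let $v$ be a real unit vector in the kernel of $H_0$, and set $\varphi(\mu)=v^\top B_k(\mu)v$. Every $G_i(0)$ fixes $v$, so $\varphi(0)=1$. Moreover $\E\varphi(\mu)=(1-\mu/n)^k$, so $\E\varphi'(0)=-k/n$. Since $\|v\|_W=1$ and $W\succeq I$, it follows from~\eqref{eq:ms2} and Jensen's inequality that
\[
-\E\log|\varphi(\mu)|-\frac kn(1-3r)\re\mu\ge0,\qquad\mu\in\mathcal D_r.
\]
Apply Lemma~\ref{le} with $D=3rk/n$, and take the lower limit in $k$. We obtain a profile $S$ on $(0,2r)$ such that, for $0<\mu\le r$,
\[
n\Gamma_\mu\le(1-3r)\mu+3r\,\frac{2r\mu}{2r-\mu}\,S(\mu)\le\mu\,[1+6rS(\mu)].
\]
The conclusion follows from~\eqref{eq:tail}.
\end{proof}

A relative error of order $\mu$ is present already for two scalar coordinates. There the error is multiplied by $1-\mu$ whenever the index changes, so $2\Gamma_\mu=-\log(1-\mu)=\mu+\mu^2/2+\cdots$.

The next result shows that the exceptional sets are not an artifact of the proofs.

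\begin{proposition}[Finite termination at large condition numbers]\label{pr:finite}
There are positive definite $5\times5$ matrices $H$, with unit diagonal and arbitrarily small $\lambda_{\min}(H)$, for which exact coordinate minimization of $\frac12x^\top Hx$ with uniform sampling almost surely reaches the minimizer in finitely many steps from every starting point. For these matrices $\Gamma(1)=\infty$.
\end{proposition}

\begin{proof}
We take for $H$ the Gram matrix of five linearly independent unit vectors $a_i\in\R^5$. Up to an orthogonal change of coordinates, the steps are the projectors $P_i=I-a_ia_i^\top$. It suffices to find a vanishing product, since every finite word almost surely occurs in the order.

Choose $a_1,a_2,a_3\in\R^3\subset\R^5$ with pairwise inner products $c\in(0,1)$. On $\R^3$, the product $P_3P_2P_1$ is similar to the Gauss--Seidel matrix of their Gram matrix. Its characteristic polynomial is therefore
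\[
\det\begin{pmatrix}z&c&c\\ zc&z&c\\ zc&zc&z\end{pmatrix}=z\big(z^2-(3c^2-c^3)z+c^3\big).
\]
The nonzero roots are $c^{3/2}e^{\pm \mathrm i\phi}$, where $\cos\phi=\sqrt c\,(3-c)/2$. This expression increases from $0$ to $1$ on $(0,1)$. For every integer $\ell\ge3$ we can thus choose $c$ so that $\ell\phi$ is half a turn, and then $c\to1$ as $\ell\to\infty$.

Set $Z=(P_3P_2P_1)^\ell$ and $\rho=c^{3\ell/2}$. The matrix $Z$ maps $\R^3$ onto the plane $\mathcal P=\R^3\cap a_3^\perp$. It equals $-\rho I$ on $\mathcal P$, and it is the identity on $(\R^3)^\perp$. Let $p_1,p_2$ and $q_1,q_2$ be orthonormal bases of $\mathcal P$ and $(\R^3)^\perp$. Define
\[
a_{3+j}=\frac{q_j-\sqrt\rho\,p_j}{\sqrt{1+\rho}},\qquad b_j=p_j+\sqrt\rho\,q_j,\qquad j=1,2.
\]
The five vectors $a_i$ are linearly independent. Since $a_4\perp a_5$, the product $P=P_5P_4$ is the orthogonal projector onto the span of $a_3,b_1,b_2$.

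The vector $Zb_j=\sqrt\rho\,(q_j-\sqrt\rho\,p_j)$ is parallel to $a_{3+j}$, so $PZb_j=0$. Also $Za_3\in\mathcal P$ and $Pp_j=b_j/(1+\rho)$, so $PZa_3$ lies in the span of $b_1,b_2$. Hence $PZPZP=0$. Finally, the leading $3\times3$ submatrix of $H$ has the eigenvalue $1-c$, so $\lambda_{\min}(H)\le1-c$.
\end{proof}

\begin{remark}
For these matrices the expected iterate still decays only like $(1-\mu/5)^k$. For the random order, subadditivity shows that~\eqref{eq:Gamma} is a supremum over $k$. Hence $\Gamma$ is lower semicontinuous in $\omega$ and $H$, and the exceptional sets of Theorems~\ref{th:random} and~\ref{th:exact} can contain intervals. They cannot be replaced by null sets. We do not know whether such exceptions persist, as $\delta\to0$, at a fixed step size $\omega<1$.
\end{remark}

\subsection{Cyclic and arbitrary orders}

The Stein--Rosenberg comparison invoked in~\cite{bilenne} requires a nonnegative Jacobi matrix~\cite{varga}. Young's formula~\cite{young} requires a consistent ordering. The advantage of the cyclic order over the random one proved in~\cite{gurbuzbalaban} also rests on structure of this kind, and without it the cyclic order can be far slower~\cite{sunye}. The next theorem bounds how much faster any order can be, for every Hessian.

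\begin{theorem}[Speed limit for all orders]\label{th:order}
Consider any order, and let $\pi^k$ be the vector of expected frequencies of the indices in its first $k$ steps. For every $k$ there is a profile $S_k$ on $(0,2)$ such that
\begin{equation}\label{eq:finitek}
-\frac1k\E\log\|A_k(\omega)\|\le\frac{2\omega}{2-\omega}\,\lambda(\pi^k)\,S_k(\omega),\qquad0<\omega<2.
\end{equation}
If $\bar\lambda>0$ and $\bar\lambda\ge\limsup_k\lambda(\pi^k)$, then
\begin{equation}\label{eq:ratio}
\omega\longmapsto\frac{2-\omega}{2}\cdot\frac{\Gamma(\omega)}{\omega\bar\lambda}
\end{equation}
is a profile on $(0,2)$. The bound $1$ on its averages in~\eqref{eq:profile} cannot be lowered for any $b>0$.
\end{theorem}

\begin{proof}
By~\eqref{eq:Q}, the matrix $I-\omega Q_i$ is normal, with eigenvalues on the segment from $1$ to $1-\omega$. It is therefore a contraction for $\omega\in\mathcal D_1$.

Let $v$ be a real unit eigenvector of $M(\pi^k)$ for $\lambda(\pi^k)$, and set $\varphi(\omega)=v^\top A_k(\omega)v$. Then $|\varphi|\le1$ on $\mathcal D_1$, $\varphi(0)=1$, and $\E\varphi'(0)=-k\lambda(\pi^k)$. Lemma~\ref{le}, applied to $u=-\E\log|\varphi|$, gives~\eqref{eq:finitek}. The function~\eqref{eq:ratio} is at most $\liminf_kS_k$, so it is a profile.

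For sharpness, take two scalar coordinates in cyclic order, with $\tilde T=I$ and
\[
H=\begin{pmatrix}1&-c\\-c&1\end{pmatrix},\qquad\bar\lambda=\frac{1-c}2.
\]
The eigenvalues $z$ of one sweep satisfy Young's relation $(z+\omega-1)^2=z\omega^2c^2$. For fixed $\omega$ and $c\uparrow1$,
\[
\Gamma(\omega)=-\log\frac{\omega c+\sqrt{\omega^2c^2-4(\omega-1)}}2=\frac{\omega(1-c)}{2-\omega}+O\big((1-c)^2\big).
\]
Hence~\eqref{eq:ratio} tends to $1$ pointwise. By Fatou's lemma and the bound just proved, its averages tend to $1$.
\end{proof}

\begin{remark}[Comparison with the random order]
Let $\Gamma$ be the exponent of the cyclic order, the reshuffled order, or any order with uniform limiting frequencies. Let $\Gamma^{\rm r}$ be that of uniform sampling. Theorem~\ref{th:order} and~\eqref{eq:lower} give a profile $S$ such that
\[
\frac{\Gamma(\omega)}{\Gamma^{\rm r}(\omega)}\le\frac2{2-\omega}\Big(1+\frac{\mu\omega}{2-\omega}\Big)S(\omega).
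\]
The prefactor tends to the classical value $2$ as $\omega\to1$ and $\mu\to0$. The exponential form of the tail of $S$ cannot be improved: for $H=\tilde T=I$, the cyclic order has $\Gamma(\omega)=-\frac1n\log|1-\omega|$.
\end{remark}

\begin{remark}[Other methods]
The bounds of Theorems~\ref{th:random} and~\ref{th:order} use only~\eqref{eq:Q}. They therefore also hold for relaxed Kaczmarz methods on consistent systems of full column rank. They do not cover greedy rules, whose order depends on the iterates.
\end{remark}

\subsection{Choice of the probabilities}

Let $\pi^\star$ maximize $\lambda(\pi)$ over the probability simplex, and set $\lambda^\star=\lambda(\pi^\star)$. This semidefinite program was proposed in~\cite{dai,gower} to optimize bounds in expectation. Our results compare its solution with competing orders in terms of their exponents.

\begin{corollary}[Nearly optimal probabilities]
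For $\tau\in(0,1)$, let $\Gamma^\circ$ be the exponent of the random order with $\pi^\circ_i=(1-\tau)\pi^\star_i+\tau/n$. Set $\delta^\circ=n\lambda^\star/\tau$ and $C=(1+\delta^\circ)/(1-\tau)$.
\begin{enumerate}
\item[(i)] For every random order with $\min_i\pi_i\ge\tau/n$, there is a profile $S$ on $(0,4/3)$ such that
\[
\Gamma(\omega)\le C\,[1+8\delta^\circ S(\omega)]\,\Gamma^\circ(\omega),\qquad0<\omega\le1.
\]
\item[(ii)] For every order, there is a profile $S$ on $(0,2)$ such that
\[
\Gamma(\omega)\le\frac{2C}{2-\omega}\,S(\omega)\,\Gamma^\circ(\omega),\qquad0<\omega\le1.
\]
\end{enumerate}
If $n\lambda^\star\to0$ and $\tau=\sqrt{n\lambda^\star}$, then $\delta^\circ\to0$ and $C\to1$.
\end{corollary}

\begin{proof}
Every $\pi$ with $\min_i\pi_i\ge\tau/n$ has $\delta\le\delta^\circ$. Since $\lambda(\pi^\circ)\ge(1-\tau)\lambda^\star$, inequality~\eqref{eq:lower} gives $\omega\lambda^\star\le C\,\Gamma^\circ(\omega)$ for $\omega\le1$. Part~(i) now follows from~\eqref{eq:eight}, and part~(ii) from Theorem~\ref{th:order} with $\bar\lambda=\lambda^\star$.
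\end{proof}

The profile, and with it the set of exceptional step sizes, depends on the competing order.

\appendix
\section*{Appendix: proofs of the auxiliary results}

\begin{proof}[Proof of Proposition~\ref{pr:run}]
\emph{Reduction to the face.} Write $F=F_1\times\dots\times F_n$. Minimize the model in~\eqref{eq:step} over the affine hull of $F_i$ instead of $X_i$. The minimizer $z$ is continuous in $x$ and equals $x_i^\star$ at $x=x^\star$. For $x$ near $x^\star$, it therefore lies in the relative interior of $F_i$.

The negative gradient of the model at $z$ is orthogonal to $F_i$ and close to $-\nabla_if(x^\star)$. The normal cone of $X_i$ is constant on the relative interior of $F_i$ and spans the orthogonal complement of $F_i$. By strict complementarity, it contains that negative gradient. Hence $z$ solves~\eqref{eq:step}.

Since $f$ is convex with a unique minimizer on $X$, the sets $U$ shrink to $x^\star$ as $\eta\downarrow0$. They are invariant under the algorithm. For small $\eta$, all trajectories starting in $U$ thus lie in $F$ once every block has been updated. On $U\cap F$ we have
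\begin{equation}\label{eq:lin}
y^{k}=(I-\omega Q_{i_k})y^{k-1}+r^{k},\qquad\|r^{k}\|\le\kappa\|y^{k-1}\|^2,
\end{equation}
for a constant $\kappa$, and $f(x)-f(x^\star)=\frac12\|y\|^2+O(\|y\|^3)$. If $f$ is quadratic, then $r^k=0$.

\emph{Uniform convergence.} By~\eqref{eq:Q},
\[
\|(I-\omega Q_i)y\|^2\le\|y\|^2-\omega(2-\omega)\,y^\top Q_iy.
\]
If a product containing every index preserves the norm of $y$, then $Q_iy=0$ for all $i$, so $y=0$. Such a product therefore has norm less than $1$. Fix one that is formed by consecutive sweeps with positive probability. For small $\eta$, its steps reduce $f-f(x^\star)$ on $U\cap F$ by a fixed factor less than $1$. It occurs infinitely often almost surely, and the other steps do not increase $f$. Thus $e_k\to0$ almost surely.

The Furstenberg--Kesten theorem~\cite{furstenberg,kingman} states that, for products of $k$ bounded independent and identically distributed matrices, $k^{-1}$ times the logarithm of the norm converges almost surely, possibly to $-\infty$. The limit is both the limit and the infimum of the expectations. Apply it to whole sweeps, and use the monotonicity of $\|A_k\|$ between them. We obtain $-k^{-1}\log\|A_k\|\to\Gamma$ almost surely, and $\Gamma>0$.

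\emph{Control of the remainder.} Fix $\gamma\in(0,\Gamma)$. Let $A_{k,j}$ be the product for steps $j+1,\dots,k$, and set
\[
C_j=\sup_{k\ge j}e^{\gamma(k-j)}\|A_{k,j}\|,\qquad R_m=\sum_{j\ge m}C_{j+1}e^{-\gamma(j-m)}.
\]
Choose a multiple $N$ of the sweep length with $\E\log\|A_N\|<-\gamma N$. As $A_N$ takes finitely many values, there are $p\in(0,1]$ and $\vartheta>0$ with
\[
\E\|A_N\|^p\le\vartheta<e^{-p\gamma N}.
\]
All factors are contractions, so independence gives $\E\|A_{k,j}\|^p\le\vartheta^{(k-j)/N-2}$. It follows that $\E C_m^p$ and $\E R_m^p$ are bounded uniformly in $m$. Hence all $C_m$ and $R_m$ are almost surely finite. By Fatou's lemma, $\liminf_m(C_m+R_m)<\infty$ almost surely.

Suppose that $x^m\in U\cap F$ and $4\kappa e^\gamma C_mR_m\|y^m\|\le1$. We claim that, for $k\ge m$,
\begin{align}
\|y^k\|&\le2C_m\|y^m\|e^{-\gamma(k-m)},\label{eq:boot1}\\
\|y^k-A_{k,m}y^m\|&\le4\kappa e^\gamma C_m^2R_m\|y^m\|^2e^{-\gamma(k-m)}.\label{eq:boot2}
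\end{align}
Indeed, $y^k-A_{k,m}y^m=\sum_{j=m}^{k-1}A_{k,j+1}r^{j+1}$. By~\eqref{eq:lin}, inequality~\eqref{eq:boot1} at all earlier steps implies~\eqref{eq:boot2} at step $k$. This in turn implies~\eqref{eq:boot1} at step $k$, and the claim follows by induction.

Since $e_m\to0$, there is almost surely an $m$ at which the hypothesis of the claim holds for all $x^0\in U$. Thus $e_k=O(e^{-\gamma k})$.

Conversely, take $m=0$ and a right singular vector $y^0$ for the largest singular value of $A_k$, of length $\sigma\|A_k\|e^{\gamma k}\le\sigma C_0$. Choose $\sigma>0$ small, depending on the realized order but not on $k$. Then~\eqref{eq:boot2} gives
\[
\|y^k\|\ge\tfrac12\sigma\|A_k\|^2e^{\gamma k}.
\]
All limit points of $-k^{-1}\log e_k$ therefore lie in $[\gamma,2\Gamma-\gamma]$. Let $\gamma$ increase to $\Gamma$ along a sequence. If $\Gamma=\infty$, only the bound $e_k=O(e^{-\gamma k})$ is needed.
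\end{proof}

\begin{proof}[Proof of Lemma~\ref{le}]
\emph{Decomposition.} The map $z=2rs/(1+s)$ sends the half-plane $\re s>0$ conformally onto the interior of $\mathcal D_r$. Let $\tilde u(s)=u(z)$. List the zeros of the polynomials in the interior of $\mathcal D_r$, with multiplicity. Let $\zeta_l$ be their coordinates in the half-plane, and let $\alpha_l$ be the weight $w_j$ of the polynomial concerned. The function
\[
h(s)=\tilde u(s)-\sum_l\alpha_lg_l(s),\qquad g_l(s)=\log\left|\frac{s+\bar\zeta_l}{s-\zeta_l}\right|,
\]
extends harmonically to the half-plane. Each $g_l$ tends to $0$ at the boundary, including infinity, and $\tilde u\ge0$. Hence $h\ge0$ by the minimum principle.

By the Herglotz representation of nonnegative harmonic functions, there are $c\ge0$ and a positive measure $m$ on $\R$ such that
\[
h(s)=cs+\int\frac{s}{s^2+t^2}\,m(dt),\qquad s>0.
\]
In particular, $h(s)/s$ is nonincreasing. Let $h_0\ge0$ be its limit at $0$, so that $h(s)\le h_0s$. Dividing the decomposition by $s$ and letting $s\downarrow0$ gives
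\begin{equation}\label{eq:mass}
2rD=h_0+\sum_l\alpha_ld_l,\qquad d_l=\frac{2\re\zeta_l}{|\zeta_l|^2}>0.
\end{equation}
Thus $D\ge0$. If $D=0$, then $u=0$ on $(0,2r)$ and we take $S=1$. Suppose that $D>0$.

Define
\[
K(x)=\frac1{2x}\log\left|\frac{1+x}{1-x}\right|.
\]
For $s>0$ and $x=s/|\zeta_l|$, the convexity of $\artanh$ on $[0,1]$ yields
\[
g_l(s)=\artanh\Big(\frac{\re\zeta_l}{|\zeta_l|}\,\frac{2x}{1+x^2}\Big)
\le\frac{\re\zeta_l}{|\zeta_l|}\artanh\frac{2x}{1+x^2}=d_l\,s\,K(x).
\]
By~\eqref{eq:mass}, we have $\tilde u(s)\le2rD\,s\,S$, where $S$ is a convex combination of the constant $1$ and the functions $K(s/|\zeta_l|)$. Since $s=z/(2r-z)$, this is the claimed inequality. The family $(\nu_b)$ is invariant under dilations. It remains to show that $\int K\,d\nu_b\le1$ and $\int e^K\,d\nu_b\le8$ for all $b>0$.

\emph{The mean.} The function $\artanh(w)/w$ is holomorphic in the upper half-plane. It has logarithmic singularities at $\pm1$ and is $O(1/|w|)$ at infinity, so it belongs to the Hardy space $H^2$. The real part of its boundary values is the even function $K$. Poisson's formula at $w=\mathrm ib$ gives
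\[
\int K\,d\nu_b=\frac{\arctan b}{b}\le1.
\]

\emph{The exponential moment.} Put $\psi(x)=|(1+x)/(1-x)|^{1/2}\ge1$ for $x>0$. Then $K\le1+\log\psi$. This is immediate for $x>1$, and for $x<1$ it follows from $(1-x)\artanh x\le x$. For $x<1$ we also have
\[
\psi(x)-1=\frac{1+x-\sqrt{1-x^2}}{\sqrt{1-x^2}}\le\frac{x+x^2}{\sqrt{1-x^2}}.
\]
The density of $\nu_b$ is at most $1/(\pi x)$, and $\psi(1/x)=\psi(x)$. Therefore
\[
\int e^K\,d\nu_b\le e\left(1+\frac2\pi\int_0^1\frac{1+x}{\sqrt{1-x^2}}\,dx\right)=e\Big(2+\frac2\pi\Big)<8.\qedhere
\]
\end{proof}

\end{document}
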